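# A short proof of the cone based decompositions of proper Pareto optimality

Claude

*Autonomous unpublished manuscript*

**Abstract** Fixing the tradeoff bound $M$ in proper Pareto optimality leads to a dominance relation known as M-domination. For $m$ objectives, Braun, Shukla and Schmeck gave four descriptions of the M-dominated space as a union of polyhedral cones. They also showed that $m$ is the least possible number of convex cones if $m\ge 3$. We derive all four descriptions from one cycle of five immediate inclusions, and we read off the lower bound from the unit vectors. Two of the original statements need a correction. The minimum matrix description holds exactly for $M\ge 1$, and one row per matrix has to be exchanged for $M<1$. The min/max description needs one more inequality if $m=2$. With these corrections, the decompositions hold for all $m\ge2$ and $M\ge0$.

**Keywords** multi-objective optimization · proper Pareto optimality · M-domination · polyhedral cones · convex covers

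## Nomenclature

| Symbol | Meaning |
|---|---|
| $m$, $I$ | Number of objectives, $m\ge2$, and index set $\{1,\dots,m\}$ |
| $M$ | Tradeoff bound, $M\ge0$ |
| $\mathbf u,\mathbf v,\mathbf d$ | Vectors in $\mathbb R^m$ |
| $\mathbf e^i$, $\mathbf 1$ | The $i$-th unit vector and the vector of ones |
| $\max\mathbf d$, $\min\mathbf d$ | Largest and smallest entry of $\mathbf d$ |
| $\varphi(\mathbf d)$ | The number $\max\mathbf d+M\min\mathbf d$ |
| $D_M(\mathbf u)$, $D$ | Space M-dominated by $\mathbf u$ and by the origin, respectively |
| $C^o_\sigma$, $C^{mm}_{ij}$, $C^{max}_i$, $C^{min}_i$ | Cones of the four decompositions |

## 1 Introduction and motivation

A problem with conflicting objectives usually has many Pareto optimal solutions, and some of them pay heavily in one objective for a slight advantage in another. Geoffrion's proper Pareto optimality [4] excludes unbounded tradeoffs of this kind. Braun, Shukla and Schmeck [2] prescribe the bound $M$ in advance and study the resulting relation of M-domination. Their main result, Theorems 2–6 of [2], concerns the region that a point M-dominates. They decompose this region into polyhedral cones in four ways. Two of the decompositions use only $m$ cones, and this number cannot be lowered for $m\ge3$.

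One related family of cones comes directly from Geoffrion's definition. It is given by the systems $d_i>0$, $d_i+Md_k>0$ for $k\ne i$. Weidner [8, Lemma 5 and Proposition 6] describes proper efficiency by these cones and shows that their union is not convex for $m\ge3$. Shukla, Dutta, Deb and Kesarwani [7] use the same systems for a preset bound; see also [5, Proposition 4.1]. These results already yield some cover by $m$ cones, and we claim no improvement on that observation. They do not give the four decompositions or the lower bound $m$. The simplest proofs of those statements known to us are the ones in [2].¹

This note contributes the following.

- We observe that the four families of cones are nested. Four separate proofs can therefore be replaced by one cycle of inclusions. A single inequality closes the cycle and replaces the case distinction in the proof of Theorem 5 of [2].
- We reduce the lower bound for $m\ge3$ to the unit vectors and their midpoints. The idea of using $m$ points whose midpoints are not dominated is taken from [2], and it is a standard tool for convex covers [3]. Our change is a choice of base point that removes all parameters from the check.
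- We show that Theorem 5 of [2] fails for $M<1$ and that Theorem 3 of [2] fails for $m=2$, $M>1$. The same cycle proves corrected statements in these cases.

Section 2 fixes the terminology and Section 3 recalls M-domination. Section 4 proves the main result from the definition of the dominated space alone. Section 5 concludes.

¹ All theorem numbers, comparisons and corrections refer to the preprint [2]. We have not consulted the later journal article [1].

## 2 Multi-objective optimization concepts

All objectives are minimized. Only objective vectors are compared, so the feasible set plays no role.

**Definition 1 (Pareto domination)** A point $\mathbf u\in\mathbb R^m$ *Pareto dominates* $\mathbf v\in\mathbb R^m$ if $\mathbf v-\mathbf u$ is nonzero and has no negative entry.

**Definition 2 (Polyhedral cone)** A *polyhedral cone* is the solution set of finitely many homogeneous linear inequalities, each of which is strict or weak. We call these inequalities its *rows*.

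Every polyhedral cone is convex. As in [2, Section 4.1], rows that bound a tradeoff will be strict, and rows that order two entries will be weak.

## 3 The dominance relation of a fixed tradeoff bound

**Definition 3 (M-dominated space [2, Definition 8])** Let $M\ge0$ and $\varphi(\mathbf d):=\max\mathbf d+M\min\mathbf d$. The *M-dominated space* of $\mathbf u\in\mathbb R^m$ is

$$
D_M(\mathbf u):=\{\mathbf u\}+D,\qquad\text{where } D:=\{\mathbf d\in\mathbb R^m\mid \varphi(\mathbf d)>0\}. \tag{1}
$$

Adding $t$ to every entry adds $t$ to both the maximum and the minimum. Hence

$$
\varphi(\mathbf d+t\mathbf 1)=\varphi(\mathbf d)+(M+1)t\qquad\text{for all }t\in\mathbb R. \tag{2}
$$

Section 4 uses only (1) and (2). The next two statements, both from [2], explain the meaning of $D_M(\mathbf u)$. We include their proofs for completeness.

**Proposition 1 ([2, Proposition 1])** *Let $\mathbf d=\mathbf v-\mathbf u$. Then $\mathbf v\in D_M(\mathbf u)$ if and only if $\mathbf u$ Pareto dominates $\mathbf v$, or $\mathbf d$ has entries of both signs and*

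$$
\max_{i:\,d_i>0}\ \min_{j:\,d_j<0}\ \frac{d_i}{-d_j}>M. \tag{3}
$$

*Proof* If $\min\mathbf d\ge0$, both conditions say that $\mathbf d\neq\mathbf 0$. If $\max\mathbf d\le0$, both fail. Otherwise the left-hand side of (3) equals $\max\mathbf d/(-\min\mathbf d)$, so (3) says that $\varphi(\mathbf d)>0$. □

**Proposition 2 (cf. [2, Theorem 1])** *In the Kuratowski sense, $\operatorname{cl}D$ converges to $\{\mathbf d\mid\min\mathbf d\ge0\}$ as $M\to\infty$, and to $\{\mathbf d\mid\max\mathbf d\ge0\}$ as $M\to0$.*

*Proof* By continuity and (2), $\operatorname{cl}D=\{\mathbf d\mid\varphi(\mathbf d)\ge0\}$. This set consists of the nonnegative orthant and of all $\mathbf d$ with $\min\mathbf d<0$ and $\max\mathbf d/(-\min\mathbf d)\ge M$. It therefore shrinks as $M$ grows. The intersection over all $M>0$ is the orthant, and the union is $\{\mathbf 0\}\cup\{\mathbf d\mid\max\mathbf d>0\}$. Decreasing closed sets converge to their intersection, and increasing sets converge to the closure of their union [6, Exercise 4.3]. □

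## 4 A cone based description in one step

### 4.1 The four approaches

We write the cones of [2] as systems of inequalities. Let $\sigma$ be a permutation of $I$, and let $i,j\in I$ be distinct. The cones of the *ordered objectives*, *min/max ordered objectives*, *maximum element* and *minimum matrix* approaches are, in this order,

$$
\begin{aligned}
C^o_\sigma&:=\{\mathbf d\mid d_{\sigma(1)}+Md_{\sigma(m)}>0,\ \ d_{\sigma(1)}\ge\dots\ge d_{\sigma(m)}\},\\
C^{mm}_{ij}&:=\{\mathbf d\mid d_i+Md_j>0,\ \ d_i\ge d_k\ge d_j\text{ for all }k\in I\},\\
C^{max}_i&:=\{\mathbf d\mid d_i+Md_k>0\text{ and }d_i\ge d_k\text{ for all }k\ne i\},\\
C^{min}_i&:=\{\mathbf d\mid d_i+Md_k>0\text{ for all }k\ne i,\ \ d_{s(i)}+Md_i>0\},
\end{aligned}
$$

where

$$
s(i):=\begin{cases}(i\bmod m)+1&\text{if }M\ge1,\\ i&\text{if }M<1.\end{cases}
$$

These are the cones of [2], with two exceptions. For $m=2$, the row $d_i\ge d_j$ of $C^{mm}_{ij}$ is absent there. For $M<1$, the choice $s(i)=(i\bmod m)+1$ is kept there, whereas our $C^{min}_i$ is the cone of [7, 8]. Remark 1 shows that the original statements fail without these changes.

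### 4.2 A cycle of inclusions

Each approach retains less information about the order of the entries than the one before it. The cones therefore grow along the list. It suffices to cover $D$ by the smallest cones and to check that the largest ones stay inside $D$.

**Theorem 1 (The four decompositions)** *For all $m\ge2$ and $M\ge0$,*

$$
D=\bigcup_\sigma C^o_\sigma=\bigcup_{i\ne j}C^{mm}_{ij}=\bigcup_{i\in I} C^{max}_i=\bigcup_{i\in I} C^{min}_i. \tag{4}
$$

*Translation by $\mathbf u$ thus gives four decompositions of $D_M(\mathbf u)$ for every $\mathbf u\in\mathbb R^m$.*

*Proof* We show that each set in (4) is contained in the next, and the last in the first.

1. Every $\mathbf d\in D$ lies in $C^o_\sigma$ for a permutation $\sigma$ that sorts its entries in decreasing order.

2. We have $C^o_\sigma\subseteq C^{mm}_{\sigma(1)\sigma(m)}$, since all entries lie between $d_{\sigma(m)}$ and $d_{\sigma(1)}$.

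3. We have $C^{mm}_{ij}\subseteq C^{max}_i$, since $d_i+Md_k\ge d_i+Md_j>0$.

4. For $C^{max}_i\subseteq C^{min}_i$, only the last row needs checking. Put $k=(i\bmod m)+1$. As $d_i\ge d_k$, the difference
$$
(d_{s(i)}+Md_i)-(d_i+Md_k)=\begin{cases}(M-1)(d_i-d_k)&\text{if }M\ge1,\\ M(d_i-d_k)&\text{if }M<1\end{cases}
$$
is nonnegative. Hence $d_{s(i)}+Md_i\ge d_i+Md_k>0$.

5. Let $\mathbf d\in C^{min}_i$. Every entry of $\mathbf d$ carries the factor $M$ in one of the $m$ rows. The row in which a smallest entry does so gives, for some $l\in I$,
$$
0<d_l+M\min\mathbf d\le\varphi(\mathbf d).
$$
Hence $\mathbf d\in D$. □

**Remark 1** The vector $\mathbf d=(1,-1,\dots,-1)$, for which $\varphi(\mathbf d)=1-M$, explains both corrections.

Let $M<1$, so that $\mathbf d\in D$. With $s(i)=(i\bmod m)+1$, every minimum matrix cone would have a row $d_l+Md_1>0$ with $l\ne1$. Its left-hand side is $M-1<0$, so no cone would contain $\mathbf d$. Together with Theorem 1, this shows that Theorem 5 of [2] holds if and only if $M\ge1$. This is the range that [2] regards as relevant in practice.

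Now let $m=2$ and $M>1$, so that $\mathbf d\notin D$. Since $d_2+Md_1>0$, the cone $C^{mm}_{21}$ would contain $\mathbf d$ if the row $d_2\ge d_1$ were omitted.

### 4.3 Minimum number of cones and summary

The last two decompositions in (4) consist of $m$ cones. To see that fewer do not suffice, we move the base point away from the origin.

**Theorem 2 (Minimum number of cones)** *Let $m\ge3$, $M\ge0$ and $\mathbf u\in\mathbb R^m$. Then $D_M(\mathbf u)$ is not a union of fewer than $m$ convex sets.*

*Proof* All the sets $D_M(\mathbf u)$ are translates of each other, so we may take $\mathbf u=\frac{1}{2(M+1)}\mathbf 1$. By (2),

$$
D_M(\mathbf u)=\{\mathbf v\mid\max\mathbf v+M\min\mathbf v>\tfrac12\}.
$$

This set contains the $m$ unit vectors. It contains no midpoint of two of them, because such a midpoint has maximum $\frac12$ and, as $m\ge3$, minimum $0$. A convex subset therefore contains at most one unit vector. □

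**Remark 2** For $m=2$ and $M\ge1$, the cones $C^{min}_1$ and $C^{min}_2$ have the same two rows. Thus $D$ is a single cone, namely the one in [2, Proposition 6]. For $m=2$ and $M<1$, the set $D$ contains $(1,-1)$ and $(-1,1)$ but not their midpoint, so exactly two cones are needed.

**Remark 3** The overlap properties listed in [2, Table 2] can be read from the systems. A vector with distinct entries has only one sorting permutation. In each of the first three approaches, different cones therefore meet only inside the hyperplanes $d_k=d_l$ with $k\neq l$, which have volume zero. The minimum matrix cones overlap, since each contains the open positive orthant.

The proofs in [2] are brief as well, and the saving lies in the number of separate arguments. Table 1 compares the two routes.

**Table 1** Ingredients of the two proofs.

| Task | Proof in [2] | This note |
|---|---|---|
| Four decompositions | Four set equalities | One cycle of five inclusions |
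| Covering $D$ | Three auxiliary coverings of $\mathbb R^m$ | One sorting step |
| $C^{min}_i\subseteq D$ | Two cases, depending on whether $d_i$ is maximal; the second is only asserted | One row, no cases |
| Lower bound | A nonconvexity proposition, with points depending on $M$ and a parameter $\epsilon$ | One translation and the unit vectors |

## 5 Conclusion

The four descriptions of the M-dominated space are nested, and a single row of the largest cone certifies M-domination. This proves all four at once for $m\ge2$ and $M\ge0$, subject to the corrections for $M<1$ and $m=2$ in Section 4.1. For $m\ge3$, the unit vectors show that the two descriptions with $m$ cones use the least possible number of pieces, even if arbitrary convex sets are allowed.
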